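\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{Robust Solutions of a Constrained Tropical Optimization Problem: Complete Description and Application to Rescheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The max-plus problem of minimizing $x^{-}Ax$ subject to $Bx\oplus g\le x$ and $Cx\le h$ usually has many optimal solutions. We ask which of them withstand a revision of the bounds $g$ and $h$. A solution is called $L$-robust if, whenever the bounds change by at most $\varepsilon$, it can be made optimal again by a change of at most $L\varepsilon$. For each $L\ge1$, we describe all $L$-robust solutions in a closed vector form, which can be evaluated in cubic time. Such solutions exist even for $L=1$, whereas an arbitrary optimal solution in $n$ unknowns may need $L=2n-3$, and never needs more. A solution that withstands every single revision also withstands every sequence of revisions. Among closed translation-invariant constraints, only those of the form $Bx\le x$ always admit $1$-robust solutions. When the matrices $A$ and $B$ are revised, the best factor that can be guaranteed is $n-1$, and recognizing robust solutions is coNP-hard. The results are applied to project scheduling with minimum maximum flow time.
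\end{abstract}

\section{Introduction}

A distinctive feature of tropical optimization is that many of its problems have complete solutions, in which one formula gives all optimal vectors. Krivulin \cite{K13} obtained such a solution to the problem
\begin{equation}\label{P}
\begin{aligned}
&\text{minimize}&&x^{-}Ax,\\
&\text{subject to}&&Bx\oplus g\le x,\qquad Cx\le h.
\end{aligned}
\end{equation}
In project scheduling, the objective is the maximum flow time of activities, and the vectors $g$ and $h$ consist of release dates and deadlines. Later works treat further objectives and constraints \cite{K15}, two criteria \cite{K19}, two-stage projects \cite{KS21} and two-sided inequalities \cite{PSW20}.

A complete solution leaves the planner a choice, and the choice matters when the dates are revised. A revision changes the minimum, and the change accumulates along chains of activities. As a result, one optimal schedule may need only a small correction, while another has to move much further than any date has moved. This raises the question of which optimal solutions of \eqref{P} can always be corrected by no more than the dates change, or by no more than a given multiple of that amount.

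The optimal set of a linear program is Lipschitz continuous in the right-hand side, and an exact expression for the associated Hoffman constant is given in \cite{CCGP23}. This constant measures the worst optimal solution, and does not identify the good ones.

Solutions that are cheap to repair are the subject of recoverable robustness \cite{LLMS09} and of recovery to optimality \cite{GS14}; our definition is a variant of the latter. In anchor-robust scheduling, the repairable schedules are described by longest-path inequalities \cite{BCFP21}, but the repair has to restore only feasibility.

The closest results we know concern other minimax problems. The lexicographically minimal Lipschitz extension on an undirected graph is isotone and nonexpansive in the prescribed values \cite{KRSS15}. The strict $L_\infty$ isotonic regression is isotone in the data, unlike several other optimal regressions \cite{S12}. Results of this kind, like the monotone selections of lattice programming \cite{T78}, provide particular well-behaved solutions. The whole set of Lipschitz extensions into a hyperconvex space is nonexpansive in the data when the Lipschitz bound is fixed in advance \cite{EN15}. In \eqref{P}, the corresponding bound is the minimum, which moves with the data.

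In this paper, we find all optimal solutions of \eqref{P} that can be repaired with a given factor $L\ge1$. They are the vectors $x=Ru$ with $v\le u\le w$, for an explicit matrix $R$ and explicit vectors $v\le w$. Each of them is a value of one $L$-Lipschitz map that assigns an optimal solution to all admissible dates, and so the repairs can go on indefinitely. As in \cite{K13}, we represent the objective by a parameter in a system of linear inequalities. The difference is that we use all values of the parameter at once, including those for which the system is infeasible.

Section~\ref{S-pre} fixes the notation and recalls the solution of \eqref{P}. Section~\ref{S-ineq} solves an infinite system of linear inequalities. Section~\ref{S-main} contains the main result, its finite form and special cases. Section~\ref{S-lim} examines other constraints and revisions of the matrices. Section~\ref{S-app} gives the application to scheduling and a numerical example.

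\section{Preliminary definitions and results}\label{S-pre}

We collect some standard facts, for which see \cite{B10,K13}.

\subsection{Max-plus algebra}

We work over $\R\cup\{-\infty\}$ with $\oplus=\max$. Juxtaposition of matrices and vectors denotes the max-plus product, and $I$ is the max-plus identity matrix. Unlike \cite{K13}, we treat scalars in ordinary arithmetic. Thus $M+c$ is obtained by adding the number $c$ to every entry of $M$, products of numbers such as $kt$ are ordinary products, and $x-y$ is the ordinary difference of vectors. The sign $\bigoplus$ also denotes entrywise suprema of infinite families. Matrix multiplication distributes over bounded suprema.

A vector is regular if its entries are finite, and then $x^{-}$ is the row with entries $-x_i$. For a regular row, the same operation gives a column. We write $\max x$ and $\min x$ for the extreme entries, and put $\|x\|=\max_i|x_i|$. A matrix is column-regular if each column has a finite entry. For such a matrix $C$ and a regular vector $h$,
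\begin{equation}\label{E-res}
Cx\le h\iff h^{-}Cx\le0\iff x\le(h^{-}C)^{-}.
\end{equation}

The graph of an $n\times n$ matrix $M$ has an arc $j\to i$ of weight $m_{ij}$ for each finite entry. The spectral radius of $M$ is the largest mean weight of a cycle. If no cycle has positive weight, we put $M^{*}=I\oplus M\oplus\cdots\oplus M^{n-1}$. The entry $(i,j)$ of $M^*$ is the largest weight of a walk from $j$ to $i$, and is attained on a simple path when it is finite. Moreover, $M^{*}M^{*}=M^{*}$, and $Mx\le x$ is equivalent to $M^{*}x=x$.

\subsection{The optimization problem}

In \eqref{P}, the unknown is $x\in\R^n$. We assume that $A$ is an $n\times n$ matrix with finite spectral radius, $B$ is an $n\times n$ matrix with no cycle of positive weight, and $C$ is a column-regular $m\times n$ matrix. Both $g$ and $h$ are assumed regular.

We call $p=(g,h)\in\R^{n+m}$ the vector of \emph{dates}. It is \emph{admissible} if \eqref{P} has a feasible vector. In that case, $\theta(p)$ denotes the minimum and $X(p)$ the set of optimal solutions.

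\begin{theorem}[\cite{K13}]\label{T-K}
The dates $p=(g,h)$ are admissible if and only if $h^{-}CB^{*}g\le0$. In this case the minimum is attained, and
\[
X(p)=\{Su:\ g\le u\le(h^{-}CS)^{-}\},\qquad S=\bigl((A-\theta(p))\oplus B\bigr)^{*}.
\]
\end{theorem}

An explicit expression for $\theta(p)$ is also given in \cite{K13}, but we do not need it.

\section{Linear inequalities with a parameter}\label{S-ineq}

\subsection{Preliminary results}

Take the graphs of $A$ and $B$ together, and call their arcs $A$-arcs and $B$-arcs. For a walk $\pi$ with $k$ $A$-arcs, let $\omega_t(\pi)$ be its weight minus $kt$. The largest weights of walks with exactly $k$ $A$-arcs form the matrix
\[
P_k=B^{*}(AB^{*})^{k}.
\]

Let $\mu$ be the spectral radius of $AB^{*}$, which is finite since $AB^*\ge A$. All closed walks satisfy $\omega_t\le0$ if and only if $t\ge\mu$. For these $t$, we define
\begin{equation}\label{E-S}
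S_t=\bigl((A-t)\oplus B\bigr)^{*}=\bigoplus_{k=0}^{n-1}(P_k-kt).
\end{equation}
If $\mu\le s\le t$, then $I\le S_t\le S_s$. As both matrices are idempotent, it follows that
\begin{equation}\label{E-nest}
S_sS_t=S_tS_s=S_s.
\end{equation}

For regular $x$, the inequalities $x^{-}Ax\le t$ and $Bx\le x$ together say that $((A-t)\oplus B)x\le x$. Summation around cycles shows that they require $t\ge\mu$, and then they are equivalent to $S_tx=x$. Hence $\theta(p)\ge\mu$ and
\begin{equation}\label{E-X}
X(p)=\{x:\ S_{\theta(p)}x=x,\ g\le x,\ Cx\le h\}.
\end{equation}
The least vector $x\ge g$ with $S_tx=x$ is $S_tg$. Therefore, for $t\ge\mu$,
\begin{equation}\label{E-level}
p\text{ is admissible and }\theta(p)\le t\iff CS_tg\le h.
\end{equation}

We now fix admissible dates $p=(g,h)$ and write $\theta=\theta(p)$. For $t\ge\mu$, put
\[
\delta_t=0\oplus h^{-}CS_tg,\qquad
g_t=(g^{-}\oplus h^{-}CS_t)^{-},\qquad
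h_t=h\oplus CS_tg.
\]
The vectors $g_t$ and $h_t$ are the smallest relaxations, of $g$ alone and of $h$ alone, that allow an objective value of at most $t$. The number $\delta_t$ is the size of either relaxation. By \eqref{E-res},
\begin{equation}\label{E-relax}
g-\delta_t\le g_t\le g,\qquad h\le h_t\le h+\delta_t,\qquad CS_tg_t\le h,\qquad CS_tg\le h_t.
\end{equation}
For $t\ge\theta$, we have $\delta_t=0$, $g_t=g$ and $h_t=h$.

The next lemma compares an arbitrary revision with these relaxations.

\begin{lemma}\label{L-comp}
Let $p'=(g',h')$ be admissible. Put $t=\theta(p')$, $\alpha=\min(p'-p)$ and $\beta=\max(p'-p)$. Then
\[
\delta_t\le\beta-\alpha,\qquad h_t\le h'-\alpha,\qquad g'\le g_t+\beta.
\]
\end{lemma}
\begin{proof}
By \eqref{E-level}, $CS_tg'\le h'$. Since $g\le g'-\alpha$, we obtain
\[
CS_tg\le h'-\alpha\le h+\beta-\alpha.
\]
This gives the first inequality and, together with $h\le h'-\alpha$, the second. Furthermore, $g'-\beta\le g$ and $CS_t(g'-\beta)\le h'-\beta\le h$. By \eqref{E-res}, these imply $g'-\beta\le g_t$.
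\end{proof}

\subsection{A system of inequalities}

Let $L\ge1$ and $\kappa=(L-1)/2$. Consider the problem of finding all regular vectors $x$ that satisfy, for every $t\ge\mu$,
\begin{equation}\label{E-sys}
S_tx\le x+L\delta_t,\qquad S_tg_t\le x+\kappa\delta_t,\qquad CS_tx\le h_t+\kappa\delta_t.
\end{equation}
To solve it, we define
\begin{equation}\label{E-Rvw}
\begin{gathered}
R=\bigoplus_{t\ge\mu}(S_t-L\delta_t),\qquad
v=\bigoplus_{t\ge\mu}(S_tg_t-\kappa\delta_t),\\
w=\Bigl(\bigoplus_{t\ge\mu}(h_t^{-}CS_t-\kappa\delta_t)\Bigr)^{-}.
\end{gathered}
\end{equation}
In each sum, the terms with $t>\theta$ are dominated by the term with $t=\theta$. The sums can thus be restricted to $\mu\le t\le\theta$, and the vectors $v$ and $w$ are regular. We write $R(p)$, $v(p)$ and $w(p)$ when the dates vary.

\begin{lemma}\label{L-sys}
We have $R^2=R\ge I$, $Rv=v$, $Rw=w$ and $v\le w$. The regular solutions of \eqref{E-sys} are exactly the vectors $x=Ru$ with $v\le u\le w$.
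\end{lemma}
\begin{proof}
The term with $t=\theta$ gives $R\ge S_\theta\ge I$. By \eqref{E-nest}, the product of two terms of $R$ is at most the term with the smaller parameter. Hence $R^2=R$.

The vector $Rv$ is the supremum of the terms $S_sS_tg_t-L\delta_s-\kappa\delta_t$. If $t\le s$, such a term is at most $S_tg_t-\kappa\delta_t\le v$. If $s<t$, we use $g_t\le g\le g_s+\delta_s$ to bound it by
\[
S_sg_s-(L-1)\delta_s\le S_sg_s-\kappa\delta_s\le v.
\]
Thus $Rv=v$. The same argument for rows, with $h_t^{-}\le h^{-}\le h_s^{-}+\delta_s$, gives $w^{-}R=w^{-}$. Then $w^{-}Rw=0$, so $Rw\le w$, and hence $Rw=w$.

Next, consider $h_s^{-}CS_sS_tg_t$. By \eqref{E-nest} and \eqref{E-relax}, it is at most $h_s^{-}CS_sg\le0$ if $s\le t$, and at most $h^{-}CS_tg_t\le0$ if $t\le s$. Therefore $w^{-}v\le0$, which means $v\le w$.

Taken over all $t$, the three inequalities in \eqref{E-sys} say that $Rx\le x$, $v\le x$ and $x\le w$. A solution thus has the required form with $u=x$. Conversely, if $x=Ru$ and $v\le u\le w$, then $Rx=x$ and $v=Rv\le x\le Rw=w$.
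\end{proof}

\section{Robust solutions}\label{S-main}

\subsection{Problem formulation}

The matrices $A$, $B$ and $C$ are fixed in this section. A vector $x\in X(p)$ is called \emph{$L$-robust at $p$} if for all admissible dates $q$ there is $x'\in X(q)$ with
\[
\|x'-x\|\le L\|q-p\|.
\]
The problem is to find all such vectors. Taking $q=p+c$ with large $c$ shows that there are none when $L<1$, so we assume $L\ge1$.

We also consider an apparently stronger property. For $\xi\in\R^{n+m}$, put
\[
\rho(\xi)=\max\xi+\kappa(\max\xi-\min\xi).
\]
This function is subadditive, and
\[
\max\xi\le\rho(\xi)\le L\|\xi\|,\qquad \rho(\xi)+\rho(-\xi)=L(\max\xi-\min\xi).
\]
An \emph{$L$-rule} is a map $F$ such that, for all admissible $q$ and $q'$,
\begin{equation}\label{E-rule}
F(q)\in X(q),\qquad F(q)\le F(q')+\rho(q-q').
\end{equation}
Every $L$-rule is $L$-Lipschitz.

\subsection{The main result}

We derive system \eqref{E-sys} from two special revisions for each $t$. Lemma~\ref{L-comp} then shows that no other revision imposes a further condition. Finally, we combine the individual repairs into a rule by a supremum of the kind used in McShane's extension formula \cite{M34}. Such a supremum of solutions to different problems remains optimal because of the nesting \eqref{E-nest}.

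\begin{theorem}\label{T-main}
Let $p$ be admissible and $L\ge1$, and define $R$, $v$, $w$ by \eqref{E-Rvw}. Then the following statements about $x\in\R^n$ are equivalent:
\begin{enumerate}
\item The vector $x$ is an $L$-robust solution at $p$.
\item We have $x=Ru$ for some $u$ with $v\le u\le w$.
\item There is an $L$-rule $F$ with $F(p)=x$.
\end{enumerate}
In particular, $L$-robust solutions exist. The least of them is $v$, and the greatest is $w$.
\end{theorem}
\begin{proof}
The third statement implies the first by definition.

Assume the first statement and fix $t\ge\mu$. Consider the dates
\[
p'=(g_t,h)+\delta_t/2,\qquad p''=(g,h_t)-\delta_t/2.
\]
By \eqref{E-level} and \eqref{E-relax}, both are admissible, have minimum at most $t$, and lie within distance $\delta_t/2$ of $p$. Choose $x'\in X(p')$ and $x''\in X(p'')$ within distance $L\delta_t/2$ of $x$. Both vectors are fixed by $S_t$, and so
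\begin{align*}
S_tx&\le x'+L\delta_t/2\le x+L\delta_t,\\
S_tg_t&\le x'-\delta_t/2\le x+\kappa\delta_t,\\
CS_tx&\le Cx''+L\delta_t/2\le h_t+\kappa\delta_t.
\end{align*}
Thus $x$ solves \eqref{E-sys}, and Lemma~\ref{L-sys} gives the second statement.

Now assume the second statement, so that $x$ solves \eqref{E-sys}. For admissible $p'=(g',h')$, define
\[
z(p')=S_{\theta(p')}\bigl(g'\oplus(x-\rho(p-p'))\bigr).
\]
With $t$, $\alpha$ and $\beta$ as in Lemma~\ref{L-comp}, that lemma and \eqref{E-sys} yield
\begin{align*}
CS_tx&\le h'-\alpha+\kappa(\beta-\alpha)=h'+\rho(p-p'),\\
S_tg'&\le S_tg_t+\beta\le x+\beta+\kappa(\beta-\alpha)=x+\rho(p'-p),\\
S_tx&\le x+L(\beta-\alpha)=x+\rho(p-p')+\rho(p'-p).
\end{align*}
Since also $CS_tg'\le h'$, we obtain
\begin{equation}\label{E-z}
Cz(p')\le h',\qquad z(p')\le x+\rho(p'-p).
\end{equation}

For admissible $q=(\tilde g,\tilde h)$, put
\[
F(q)=\bigoplus_{p'}\bigl(z(p')-\rho(p'-q)\bigr),
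\]
where $p'$ runs over all admissible dates. By \eqref{E-z}, the product of $C$ with any term is at most $h'-\rho(p'-q)\le\tilde h$. As $C$ is column-regular, the supremum is finite, and $CF(q)\le\tilde h$. The term with $p'=q$ gives $F(q)\ge z(q)\ge\tilde g$.

To verify that $F(q)$ is optimal, note that
\[
g'-\rho(p'-q)\le\tilde g,\qquad x-\rho(p-p')-\rho(p'-q)\le x-\rho(p-q).
\]
If $\theta(p')>\theta(q)$, then $S_{\theta(p')}\le S_{\theta(q)}$. The term of $p'$ is then at most $z(q)$ and can be omitted. All remaining terms are fixed by $S_{\theta(q)}$ in view of \eqref{E-nest}, and hence so is their supremum. By \eqref{E-X}, $F(q)\in X(q)$.

The inequality in \eqref{E-rule} follows from $\rho(p'-q')\le\rho(p'-q)+\rho(q-q')$. Finally, $F(p)\le x$ by \eqref{E-z}, while $F(p)\ge z(p)\ge x$. This proves the third statement.

The assertions about $v$ and $w$ follow from Lemma~\ref{L-sys}.
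\end{proof}

The definition of robustness asks only that the repaired solution be optimal. The theorem shows that it can be chosen robust as well, by a formula that can then be applied after each revision in a sequence.

\begin{corollary}\label{C-repair}
Let $x$ be $L$-robust at $p$, and let $q$ be admissible. Then
\begin{equation}\label{E-repair}
x'=v(q)\oplus R(q)\bigl(x-\rho(p-q)\bigr)
\end{equation}
is $L$-robust at $q$, and $x-\rho(p-q)\le x'\le x+\rho(q-p)$. Furthermore, the maps $q\mapsto v(q)$ and $q\mapsto w(q)$ are the least and the greatest $L$-rules.
\end{corollary}
\begin{proof}
Take an $L$-rule $F$ with $F(p)=x$, and put $u=v(q)\oplus(x-\rho(p-q))$. The vector $F(q)$ is $L$-robust at $q$, and $F(q)\ge x-\rho(p-q)$. Hence $v(q)\le u\le F(q)\le w(q)$. It follows that $x'=R(q)u$ is $L$-robust at $q$, and
\[
u\le x'\le R(q)F(q)=F(q)\le x+\rho(q-p).
\]

Every $L$-rule lies between the maps $v$ and $w$. Choosing $F$ with $F(q')=v(q')$ gives $v(q)\le F(q)\le v(q')+\rho(q-q')$. Choosing $F$ with $F(q)=w(q)$ gives $w(q)\le F(q')+\rho(q-q')\le w(q')+\rho(q-q')$.
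\end{proof}

\subsection{Elimination of the parameter}

For $k=0,\ldots,n-1$, take the entrywise extrema over $t\ge\mu$
\begin{gather*}
\gamma_k=\min_t(kt+L\delta_t),\\
g^{(k)}=\max_t(g_t-kt-\kappa\delta_t),\qquad
h^{(k)}=\min_t(h_t+kt+\kappa\delta_t).
\end{gather*}

\begin{lemma}\label{L-finite}
The quantities in \eqref{E-Rvw} are given by
\[
R=\bigoplus_{k=0}^{n-1}(P_k-\gamma_k),\qquad
v=\bigoplus_{k=0}^{n-1}P_kg^{(k)},\qquad
w^{-}=\bigoplus_{k=0}^{n-1}(h^{(k)})^{-}CP_k.
\]
The vectors $v$ and $w$, and the product $Ru$ for a given $u$, can be computed in $O((m+n)n^2)$ arithmetic operations. The same bound holds for testing whether a given vector is $L$-robust, and for the repair \eqref{E-repair}.
\end{lemma}
\begin{proof}
The formulas follow by substituting \eqref{E-S} into \eqref{E-Rvw} and interchanging the suprema.

The matrices $B^{*}$ and $AB^{*}$ and the number $\mu$ take $O(n^3)$ operations by the Floyd--Warshall and Karp algorithms \cite{B10}. All rows $h^{-}CP_l$ and columns $CP_lg$ are then obtained by matrix-vector products in $O((m+n)n^2)$ operations. They express $\delta_t$, and each entry of $g_t^{-}$ and $h_t$, as a maximum of at most $n+1$ affine functions of $t$.

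Up to sign, every required extremum is therefore the minimum of $kt+\phi(t)$, where $\phi$ is one of $m+n+1$ piecewise linear functions. Each $\phi$ has $O(n)$ breakpoints and is constant for $t\ge\theta$, so the minimum is attained at $\mu$ or at a breakpoint. The breakpoints of one function, its values there, and the minima for all $k$ take $O(n^2)$ operations.

A sum $\bigoplus_kP_ky_k$ is evaluated as $B^{*}(y_0\oplus AB^{*}(y_1\oplus\cdots))$ in $O(n^3)$ operations, and similarly for rows. The robustness test consists in checking $Rx=x$ and $v\le x\le w$.
\end{proof}

\begin{remark}
For $L=1$, each function $\phi$ has the form $\max_{0\le l<n}(c_l-lt)$ with $c_0$ finite. Eliminating $t$ from the inequalities $t\ge\mu$ and $c_l+(k-l)t\le z$ shows that
\[
\min_{t\ge\mu}(kt+\phi(t))=\bigoplus_{l\le k}\bigl(c_l+(k-l)\mu\bigr)\oplus\bigoplus_{l<k<r<n}\frac{(r-k)c_l+(k-l)c_r}{r-l}.
\]
Thus the solution is a finite expression in tropical sums, products and rational powers, as is the solution in \cite{K13}.
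\end{remark}

\subsection{Special cases}

We consider the two ends of the range of $L$. For $L=1$, we have $\rho(\xi)=\max\xi$. The inequality in \eqref{E-rule} then says exactly that $F$ is isotone and $F(q+c)=F(q)+c$ for all $c\in\R$. Theorem~\ref{T-main} takes the following form.

\begin{corollary}
An optimal solution is $1$-robust if and only if it is the value, at the given dates, of an isotone selection of optimal solutions that commutes with the addition of constants.
\end{corollary}

As $L$ increases, the set of $L$-robust solutions grows until it fills $X(p)$.

\begin{corollary}\label{C-all}
Let $n\ge2$. Every optimal solution of \eqref{P} is $(2n-3)$-robust. The factor $2n-3$ cannot be reduced, even when $C=A$.
\end{corollary}
\begin{proof}
We verify \eqref{E-sys} for $x\in X(p)$, with $L=2n-3$ and $\kappa=n-2$. For $t\ge\theta$, the inequalities follow from \eqref{E-X}. Let $\mu\le t<\theta$ and $s=\theta-t$.

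The function $t'\mapsto h^{-}CS_{t'}g$ is a maximum over finitely many simple paths. It is positive for $t'<\theta$ and nonpositive at $\theta$. Hence some simple path $\pi$ from $j_0$ to $i_0$, with at least one $A$-arc, satisfies
\[
g_{j_0}+\omega_\theta(\pi)+(h^{-}C)_{i_0}=0.
\]
It follows that $i_0\ne j_0$ and $\delta_t\ge s$. By \eqref{E-X}, we also have
\[
x_{j_0}=g_{j_0},\qquad x_{i_0}=x_{j_0}+\omega_\theta(\pi)=-(h^{-}C)_{i_0}.
\]
Moreover, any path $\sigma$ from $j$ to $i$ with at most $k$ arcs satisfies
\begin{equation}\label{E-path}
\omega_t(\sigma)\le x_i-x_j+ks.
\end{equation}
In particular, $S_tx\le x+(n-1)s\le x+L\delta_t$.

Put $z=S_tg_t$. Since $Cz\le h$, we have $z_{i_0}\le x_{i_0}$, and then $z_{j_0}\le z_{i_0}-\omega_t(\pi)\le x_{j_0}$. Write $z_i=(g_t)_j+\omega_t(\sigma)$, where $\sigma$ is a simple path from $j$ to $i$. If $\sigma$ has at most $n-2$ arcs, then \eqref{E-path} and $g_t\le x$ give $z_i\le x_i+(n-2)s$. Otherwise, $\sigma$ visits all nodes, and so passes through a node $l\in\{i_0,j_0\}$ different from $j$. The number $(g_t)_j$ and the part of $\sigma$ up to $l$ contribute at most $z_l\le x_l$. The rest has at most $n-2$ arcs, which leads to the same bound. Thus $S_tg_t\le x+\kappa\delta_t$.

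Now put $z=(h_t^{-}CS_t)^{-}$. Then $S_tz=z$ and $z\ge g$, so $z_{j_0}\ge x_{j_0}$ and $z_{i_0}\ge z_{j_0}+\omega_t(\pi)\ge x_{i_0}$. Write $-z_j=\omega_t(\sigma)+(h_t^{-}C)_i$ for a simple path $\sigma$ from $j$ to $i$, and note that $(h_t^{-}C)_i\le-x_i$. If $\sigma$ has at most $n-2$ arcs, then \eqref{E-path} gives $x_j\le z_j+(n-2)s$. Otherwise, we cut $\sigma$ at a node $l\in\{i_0,j_0\}$ different from $i$. The part after $l$ and the number $(h_t^-C)_i$ contribute at most $-z_l\le-x_l$, and the same bound follows. Thus $x\le z+\kappa\delta_t$, which is the last inequality in \eqref{E-sys}.

For $n=2$, the factor is $1$ and cannot be reduced. For $n\ge3$, let $B$ have no finite entries, and let the finite entries of $C=A$ be $a_{ii}=0$ and $a_{i+1,i}=1$. Take $g_i=0$ for all $i$, $h_3=1$, and $h_i=n$ for $i\ne3$. The constraints force $x_2\le0\le x_1$, so the minimum is $1$, attained at $x=(0,\ldots,0)^T$.

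Change $g_1$ to $-1/2$ and $h_3$ to $3/2$. The vector with entries $i-3/2$ is now feasible and has objective value $0$. Every new optimal solution thus satisfies $x'_{i+1}\ge x'_i+1$, whence $x'_n\ge(2n-3)/2$. The dates have changed by $1/2$.
\end{proof}

\section{Other constraints and other revisions}\label{S-lim}

In this section, we examine how far the main result can be extended.

\subsection{General homogeneous constraints}

The inequality $Bx\le x$ defines a closed set that is invariant under the addition of constants. So does any system of two-sided tropical linear inequalities. We show that the existence of $1$-robust solutions singles out the former sets.

\begin{theorem}\label{T-conv}
Let $K\subseteq\R^n$ be a nonempty closed set with $K+c=K$ for all $c\in\R$. Consider the problem, in $n+2$ unknowns, of minimizing $x^{-}Ax$ subject to $(x_1,\ldots,x_n)\in K$ and $g\le x\le h$. It has a $1$-robust solution for every $A$ with finite spectral radius and all admissible dates if and only if $K=\{y\in\R^n:By\le y\}$ for some matrix $B$.
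\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{T-main} with $C=I$.

For necessity, take $y,z\in K$. Let $y\wedge z$ be their entrywise minimum, and put
\[
T=\|y-z\|,\qquad g=(y\wedge z,0,0),\qquad h=(y\oplus z,0,0).
\]
Let $A$ have diagonal entries $0$, and let its other finite entries be $a_{n+1,i}=-y_i$ and $a_{n+2,i}=-z_i$ for $i\le n$. Let $x$ be a $1$-robust solution.

Raise both bounds on $x_{n+2}$ by $T/2$, and lower all other bounds by $T/2$. The vector $(y,0,T)-T/2$ is then feasible, with objective value $0$. Hence every new optimal solution has $x'_i\le y_i+x'_{n+1}=y_i-T/2$ for $i\le n$. Robustness gives $x_i\le y_i$, and symmetrically $x_i\le z_i$. Since $x\ge g$, we conclude that $y\wedge z=(x_1,\ldots,x_n)\in K$.

With the entries $a_{i,n+1}=y_i$ and $a_{i,n+2}=z_i$ instead, and the opposite revisions, the same argument gives $y\oplus z\in K$.

The remaining step is the standard description of such lattices by differences (cf.\ \cite{M03}). Put $b_{ij}=\inf_{y\in K}(y_i-y_j)$, so that $By\le y$ on $K$. Conversely, let $Bz\le z$ and $\varepsilon>0$. For all $i$ and $j$, there is $y^{ij}\in K$ with $y^{ij}_j=z_j$ and $y^{ij}_i\le z_i+\varepsilon$. The vector $\bigoplus_j\bigwedge_iy^{ij}$ belongs to $K$ and lies between $z$ and $z+\varepsilon$. As $K$ is closed, $z\in K$.
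\end{proof}

For example, the single constraint $x_1\le x_2\oplus x_3$ can leave a problem with no $1$-robust solution.

\subsection{Revision of the matrices}

We return to \eqref{P} and allow the finite entries of the matrices to change, with their positions fixed. The norm of a difference of matrices is the largest absolute change of a finite entry. Both the original and the revised problem are assumed feasible.

An optimal solution may now need a factor quadratic in $n$. For $1\le l\le n-3$, let $C=A$, and let the finite entries be
\[
a_{ii}=0,\qquad b_{i+1,i}=1/l\quad(i\le l),\qquad a_{i+1,i}=1\quad(i>l).
\]
Take all $g_i=0$, $h_{l+3}=2$, and the other $h_i=n$. Then $x_{l+2}\le1\le x_{l+1}$, the minimum is $1$, and the least optimal solution has entries $\min((i-1)/l,1)$. When the finite entries of $B$ are changed to $0$, the minimum becomes $0$, and every optimal solution has $x'_n\ge n-l-1$. The required factor is at least $l(n-l-2)$, which equals $\lfloor(n-2)^2/4\rfloor$ for a suitable $l$.

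A better choice is obtained from the lexicographic principle of max-balancing \cite{SS91}, also used in \cite{KRSS15,S12}. Extend the graph of $A$ and $B$ by a node $0$ with $x_0=0$. Add arcs $0\to i$ of weight $g_i$, and an arc $j\to0$ of weight $c_{lj}-h_l$ for each finite $c_{lj}$. For an arc $e\colon j\to i$ of weight $\omega_e$, define the residual
\[
r_e=\omega_e+x_j-x_i.
\]
The objective is the largest residual of an $A$-arc. The constraints say that all other residuals are nonpositive.

Call a feasible vector \emph{balanced} if it lexicographically minimizes the list of residuals of the $A$-arcs, sorted in decreasing order, and among such vectors minimizes $x_1+\cdots+x_n$. A balanced vector exists because the feasible set is compact, and it is optimal. We bound its change along a simple path, in the spirit of the ripple bounds for network flows in \cite{GV85}.

\begin{theorem}\label{T-bal}
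Let $x$ and $x'$ be balanced solutions for the data $(A,B,C,p)$ and $(A',B',C',p')$. Let $\Sigma$ be the sum of the $n-1$ largest absolute changes of finite entries of $A$ and $B$, or of all of them if there are fewer. Then
\[
\|x'-x\|\le\|p'-p\|+\|C'-C\|+\Sigma.
\]
In particular, the balanced solution is unique and $1$-robust, and it withstands revisions of $A$ and $B$ with factor $n-1$. No choice of an optimal solution guarantees a smaller factor.
\end{theorem}
\begin{proof}
Let $r_e$ and $r'_e$ be the residuals in the two problems. Put $d=x'-x$, $d_0=0$ and $\Delta_e=\omega'_e-\omega_e$. For an arc $e\colon j\to i$, we have $r'_e-r_e=\Delta_e+d_j-d_i$. Allow a step from $j$ to $i$ if $r'_e\ge r_e$, and a step from $i$ to $j$ if $r'_e\le r_e$. Along either step, $d$ increases by at most $|\Delta_e|$.

We claim that every node can be reached from $0$ by such steps. Suppose that the set $U$ of unreachable nodes is nonempty. Then $r'_e<r_e$ on the arcs entering $U$, and $r_e<r'_e$ on the arcs leaving $U$. Consider two moves: add a small $\eta>0$ to $x$ on $U$, or subtract $\eta$ from $x'$ on $U$. Each preserves feasibility, since a residual that increases stays below the residual of the same arc in the other problem.

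If no $A$-arc enters or leaves $U$, the second move keeps the residuals of all $A$-arcs and reduces the sum of the entries of $x'$, which is impossible.

Otherwise, let $\alpha$ and $\beta$ be the largest values of $r_e$ on the $A$-arcs entering and leaving $U$, respectively, with the value $-\infty$ for an empty family. Define $\alpha'$ and $\beta'$ in the same way from $r'_e$. If $\alpha>\beta$, the first move reduces the sorted list of $x$. Hence $\alpha\le\beta$. Likewise, the second move shows that $\beta'\le\alpha'$. Both families of arcs are therefore nonempty, and we get the contradiction
\[
\alpha\le\beta<\beta'\le\alpha'<\alpha.
\]

Thus each node $i$ is reached from $0$ by a simple path of steps. Its first step increases $d$ by at most $\|p'-p\|+\|C'-C\|$. The other steps use at most $n-1$ distinct arcs of $A$ and $B$. This gives the required upper bound on $d_i$. Exchanging the two problems gives the lower bound.

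To prove sharpness for $n\ge2$, let $C=I$, let $B$ have no finite entries, and let the finite entries of $A$ be $a_{i+1,i}=\varepsilon$ and $a_{i,i+1}=-\varepsilon$. Impose the bounds $x_1=0$ and $-n\le x_i\le n$ for $i>1$. For $0\le\varepsilon\le1$, the only optimal solution has entries $(i-1)\varepsilon$.
\end{proof}

Although a good solution can still be chosen, there is no efficiently testable analog of Theorem~\ref{T-main} for revisions of matrices, unless $\mathrm P=\mathrm{NP}$. The proof uses a device familiar from networks with interval durations \cite{CZ02}: one path is raised and all other arcs are lowered.

\begin{theorem}\label{T-hard}
Fix a rational $L\ge1$. Given problem \eqref{P} with rational data and an optimal solution $x$, it is coNP-hard to decide whether every revision $A'$ of $A$ admits an optimal solution $x'$ with $\|x'-x\|\le L\|A'-A\|$.
\end{theorem}
\begin{proof}
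We reduce from the directed Hamiltonian path problem. Let $G$ be a digraph without loops on $k+2$ nodes, where $k\ge1$. Put
\[
d=\lceil L/2\rceil,\qquad c=2d-L+1,\qquad \eta=\frac{1}{2d+2k-L},\qquad M=L(1+\eta).
\]
Add a directed path on $d$ new nodes, and arcs from its last node to all nodes of $G$. Define $A$ by giving the new arcs weight $-c/d$, the arcs of $G$ weight $-2$, and every node a loop of weight $0$. Let $B$ have no finite entries, $C=I$, $g_i=0$ and $h_i=M$. The vector $x=(0,\ldots,0)^T$ is optimal. We show that it has the stated property if and only if $G$ has no Hamiltonian path.

Suppose that there is no such path, and let $\|A'-A\|=\varepsilon$. The loops give $\theta'\ge-\varepsilon$ for the new minimum, so $A'-\theta'\le A+2\varepsilon$. A simple path has at most $d$ new arcs and at most $k$ arcs of $G$. By Theorem~\ref{T-K}, the vector $x'=(A'-\theta')^{*}g$ is optimal, and its entries lie between $0$ and $\min(M,\phi(\varepsilon))$, where
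\[
\phi(\varepsilon)=\max(0,2d\varepsilon-c)+2k\max(0,\varepsilon-1).
\]
The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(1+\eta)=M$. Hence $\phi(\varepsilon)\le L\varepsilon$ for $\varepsilon\le1+\eta$, while $M\le L\varepsilon$ for larger $\varepsilon$. In both cases, $\|x'-x\|\le L\varepsilon$.

Now suppose that $G$ has a Hamiltonian path, and extend it to a path $\pi$ through all nodes. Put $\eta'=\eta(d+k)/(d+k+1)$ and $\varepsilon=1+\eta'$. Form $A'$ by adding $\varepsilon$ on the arcs of $\pi$ and subtracting $\varepsilon$ from all other finite entries. In the matrix $A'+\varepsilon$, the arcs of $\pi$ have positive weights with sum
\[
L-1+2(d+k+1)\eta'=M,
\]
and the other entries are those of $A$.

Let $z_i$ be the weight, in this matrix, of the initial part of $\pi$ ending at $i$. Then $g\le z\le h$, and $z$ increases along every new arc. On the nodes of $G$, it varies by $2(k+1)\eta'\le(k+1)/k\le2$. Thus $(A'+\varepsilon)z\le z$, and so $\theta'=-\varepsilon$. Every optimal solution therefore increases by at least $M$ along $\pi$. Since its entries are nonnegative, its distance from $x$ is at least $M>L\varepsilon$.
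\end{proof}

\section{Application to rescheduling}\label{S-app}

\subsection{Revision of release dates and deadlines}

In the scheduling model of \cite{K13}, a project has $n$ activities with start times $x$ and completion times $y=Ax$. The matrices $A$ and $B$ contain the start-finish and start-start lags. The constraints are $Bx\oplus g\le x$ and $y\le h$, and the objective is the maximum flow time $\max_i(y_i-x_i)$. This is problem \eqref{P} with $C=A$. We assume that every duration $a_{ii}$ is finite.

Call an optimal schedule \emph{stable} if the following holds for all $\alpha\le\beta$. Whenever each release date and deadline is shifted by an amount in $[\alpha,\beta]$ and the project remains feasible, an optimal schedule can be obtained by shifting each start and completion time by an amount in $[\alpha,\beta]$. In particular, postponing some dates by at most a day never forces an activity to start earlier, or more than a day later.

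\begin{theorem}\label{T-sched}
Every feasible project has a stable schedule. With $R$, $v$ and $w$ computed for $C=A$ and $L=1$, the stable schedules are exactly
\[
x=Ru,\qquad y=ARu,\qquad v\le u\le w.
\]
After a revision, formula \eqref{E-repair} gives a new stable schedule with shifts in the required interval, in $O(n^3)$ operations.
\end{theorem}
\begin{proof}
Taking $\alpha=-\beta$ shows that a stable schedule is $1$-robust. Conversely, if $x$ is $1$-robust, Corollary~\ref{C-repair} gives a $1$-robust solution $x'$ for the new dates with $x+\alpha\le x'\le x+\beta$. Multiplication by $A$ yields $y+\alpha\le Ax'\le y+\beta$. It remains to apply Theorem~\ref{T-main} and Lemma~\ref{L-finite}.
\end{proof}

\subsection{Numerical example}

Consider a project of four activities without start-start constraints. With dots standing for $-\infty$, let
\[
A=\begin{pmatrix}2&\cdot&\cdot&\cdot\\3&2&\cdot&\cdot\\\cdot&6&2&\cdot\\\cdot&\cdot&4&1\end{pmatrix},\qquad
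g=\begin{pmatrix}0\\3\\0\\0\end{pmatrix},\qquad
h=\begin{pmatrix}12\\12\\12\\9\end{pmatrix}.
\]
We have $\mu=2$ and, for $2\le t\le4$,
\[
S_t=\begin{pmatrix}0&\cdot&\cdot&\cdot\\3-t&0&\cdot&\cdot\\9-2t&6-t&0&\cdot\\13-3t&10-2t&4-t&0\end{pmatrix},\qquad
(h^{-}AS_t)^{-}=\begin{pmatrix}2t-4\\t-1\\5\\8\end{pmatrix}.
\]
Hence $\delta_t=4-t$ and $\theta=4$. By Theorem~\ref{T-K}, the optimal schedules are
\[
x=(x_1,3,5,x_4)^T,\qquad 0\le x_1\le4,\qquad 5\le x_4\le8.
\]

Next, we find $g_t=(0,t-1,0,0)^T$ and $h_t=(12,12,12,13-t)^T$, and then
\[
S_tg_t=(0,\,t-1,\,5,\,9-t)^T,\qquad (h_t^{-}AS_t)^{-}=(t,\,3,\,9-t,\,12-t)^T.
\]
For $L=1$, formulas \eqref{E-Rvw} give
\[
R=\begin{pmatrix}0&\cdot&\cdot&\cdot\\-1&0&\cdot&\cdot\\3&2&0&\cdot\\5&4&0&0\end{pmatrix},\qquad
v=\begin{pmatrix}0\\3\\5\\7\end{pmatrix},\qquad
w=\begin{pmatrix}2\\3\\5\\8\end{pmatrix}.
\]
Since $Ru=u$ for all $u$ between $v$ and $w$, the stable schedules are
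\[
x=(x_1,3,5,x_4)^T,\qquad 0\le x_1\le2,\qquad 7\le x_4\le8.
\]

The earliest optimal schedule, the latest one and their midpoint all lie outside this set. To see the effect, change $g_2$ to $2$ and $h_4$ to $10$, each by one unit. The minimum drops to $2$, and the optimal schedules become
\[
x'=(x'_1,2,6,x'_4)^T,\qquad 0\le x'_1\le1,\qquad 8\le x'_4\le9.
\]
The earliest schedule must then move its fourth activity by at least three units, and the latest must move its first activity by at least three units. Every stable schedule is repaired by shifts of at most one unit.

\end{document}
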